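# Thin exceptional sets for the basic subdifferential and optimality conditions in optimistic bilevel programming

Claude

*Autonomous unpublished manuscript*

Value function optimality conditions for a bilevel program with $n$ upper-level variables contain a convex combination of $n+1$ lower-level subgradients. One subgradient suffices if the value function is Fréchet subdifferentiable at all nearby parameters. We ask what remains true when this fails on a set $E$ of zero $(k+1)$-dimensional Hausdorff measure. This leads to the question of how much of the basic subdifferential of a Lipschitz function on $\mathbb R^n$ can come from such a set, which we answer exactly. Every basic subgradient lies in an explicit, generally nonconvex, hull of the limits of Fréchet subgradients taken outside $E$. Conversely, every point in the hull of a compact set $M$ is a basic subgradient of a Lipschitz function for which these limits lie in $M$, with $E$ a countable union of $k$-dimensional affine subspaces. We deduce a difference rule that admits an exceptional set. For partially calm, regular Lipschitzian bilevel programs with an inner semicompact solution map, whose value function is Fréchet subdifferentiable outside such a set $E$, we obtain necessary conditions with $k+2$ terms, independently of $n$.

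*Keywords:* Bilevel programming; Value functions; Basic subdifferential; Difference rule; Hausdorff measure; Removable singularities

*Mathematics Subject Classifications 2020:* Primary: 49J52; Secondary: 90C31; 90C46; 49L25

## 1. Introduction and overview

Consider the optimistic bilevel program

$$\text{minimize } F(x,y)\ \text{ subject to }\ G_j(x)\le 0\ (j\in J),\quad y\in\Psi(x), \tag{1.1}$$

where $x\in\mathbb R^n$, $y\in\mathbb R^m$, and $\Psi(x)$ is the solution set of the lower-level problem with optimal value

$$\varphi(x):=\inf_y\{f(x,y)\mid g_i(x,y)\le 0\ (i\in I)\}.$$

The index sets $I$ and $J$ are finite. In the value function approach of Ye and Zhu [19] and of Dempe, Dutta and Mordukhovich [8], one penalizes $f-\varphi$ and applies a multiplier rule at a solution $(\bar x,\bar y)$. The rule contains the basic subdifferential $\partial(-\varphi)(\bar x)$, whereas sensitivity formulas estimate $\partial\varphi(\bar x)$. In [8] the two are connected by

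$$\partial(-\varphi)(\bar x)\subset-\operatorname{co}\partial\varphi(\bar x), \tag{1.2}$$

which produces a convex combination of $n+1$ terms. As observed in [8, Remark 5.1], the difference rule of Mordukhovich, Nam and Yen [15] gives instead

$$\partial(-\varphi)(\bar x)\subset-\partial\varphi(\bar x), \tag{1.3}$$

but it requires a Fréchet subgradient of $\varphi$ at *every* point near $\bar x$.

Both inclusions rest on the same fact: where $\varphi$ and $-\varphi$ both have Fréchet subgradients, $\varphi$ is differentiable. For (1.2) one discards a null set of parameters, and for (1.3) one discards nothing. So we ask: *what replaces the convex hull when the discarded set is a point, a curve, or a set of dimension $k$?*

Three lines of earlier work bear on this question. The *first* avoids convexification under other hypotheses. A Fréchet subgradient of $\varphi$ at $\bar x$ itself, when one exists, leads to conditions without convex combinations; see Mordukhovich, Nam and Phan [14] and Hai, Lara and Mordukhovich [11]. For smooth data, Guo, Ye and Zhang [10] remove the convex hull under inner semicontinuity of $\Psi$ or convexity of the lower level in $y$. Here $\bar x$ may be exceptional, and the lower level may be nonsmooth and nonconvex.

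The *second* is Clarke's gradient formula [6, Theorem 2.5.1], by which the convexified subdifferential ignores null sets. Its counterpart for Hamilton–Jacobi equations says that Lipschitz almost everywhere subsolutions are viscosity subsolutions when the Hamiltonian is convex [4]. The basic subdifferential does not ignore even one point, as the Euclidean norm shows.

The *third* is the propagation of singularities studied by Ambrosio, Cannarsa and Soner [2] and by Albano and Cannarsa [1]. It relates the dimension of a singular set to subgradients that are not limits of gradients, and it is the closest precedent for our estimate. It concerns semiconvex and semiconcave functions, for which the relevant subdifferential is convex.

We treat arbitrary Lipschitz functions $\psi$ on $\mathbb R^n$. For $0\le k\le n-1$, let $\operatorname{hull}_kM$ be the union of the compact sets whose $(k+1)$-dimensional affine sections have all their local extreme points in $M$. For compact $M$, these hulls increase from $M$ with its holes filled ($k=0$) to $\operatorname{co}M$ ($k=n-1$). Let $\partial_E\psi(\bar x)$ consist of the limits of Fréchet subgradients at points outside $E$. We prove that

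$$\partial\psi(\bar x)\subset\operatorname{hull}_k\partial_E\psi(\bar x)\quad\text{whenever}\quad\mathcal H^{k+1}(E)=0. \tag{1.4}$$

The set $E$ need not be closed and may be dense. We also prove that (1.4) is exact for every $n$ and $k$: if $\partial_E\psi(\bar x)$ is only known to lie in a compact set $M$, then no point of $\operatorname{hull}_kM$ can be excluded from $\partial\psi(\bar x)$.

Section 2 collects the tools, and section 3 introduces the hulls. Section 4 proves (1.4) and derives a difference rule and a theorem on removable sets. Section 5 proves exactness. Section 6 returns to (1.1). Under the hypotheses of [8, Theorem 5.1(ii)], if $\varphi$ is Fréchet subdifferentiable outside an $\mathcal H^{k+1}$-null set, then $k+2$ terms suffice, and their differences can be confined to any prescribed $(k+1)$-dimensional subspace.

## 2. Generalized differentiation and thin sets

We write $|\cdot|$ for the Euclidean norm, $\mathbb B$ for the closed unit ball, $P_V$ for the orthogonal projector onto a subspace $V$, and $\mathcal H^s$ for Hausdorff measure. A *$d$-flat* is a $d$-dimensional affine subspace. Throughout, $k\in\{0,\dots,n-1\}$.

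Let $\psi$ be Lipschitz around $\bar x\in\mathbb R^n$. Its *Fréchet subdifferential* $\widehat\partial\psi(x)$ consists of the vectors $p$ with $\psi(x+z)\ge\psi(x)+\langle p,z\rangle-o(|z|)$. For $E\subset\mathbb R^n$ put

$$\partial_E\psi(\bar x):=\{\lim p_j\mid p_j\in\widehat\partial\psi(x_j),\ x_j\to\bar x,\ x_j\notin E\}.$$

This set is compact. For $E=\emptyset$ it is the *basic subdifferential* $\partial\psi(\bar x)$. Directly from the definition,

$$\widehat\partial\psi(x)\ne\emptyset\ \Longrightarrow\ \widehat\partial(-\psi)(x)\subset-\widehat\partial\psi(x). \tag{2.1}$$

We call $E$ *$k$-thin* if $P_V(E)$ has Lebesgue measure zero in $V$ for a dense set of $(k+1)$-dimensional subspaces $V$. Every set with $\mathcal H^{k+1}(E)=0$ is $k$-thin, in particular every countable union of $k$-flats. Every $k$-thin set is null in $\mathbb R^n$, so $\partial_E\psi(\bar x)\neq\emptyset$ by Rademacher's theorem.

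We use three known facts.

**(T1)** [17, Proposition 8.5] If $0\in\widehat\partial\theta(0)$, there is a $C^1$ function $h$ with $\nabla h(0)=0$ such that $\theta-h$ has a strict local minimum at $0$.

**(T2)** [6, Proposition 2.3.2 and Theorem 2.5.1] If a Lipschitz function $\omega$ on a Euclidean space has a local minimum at $0$ and $Z$ is a null set, then $0\in\operatorname{co}\{\lim\nabla\omega(v_j)\mid v_j\to0,\ v_j\notin Z\}$.

For a closed set $A$ and $p\in A$, let $\mathcal J_A(p)$ consist of the pairs $(a,X)$, with $X$ a symmetric matrix, such that

$$\langle a,z\rangle+\tfrac12\langle Xz,z\rangle\ge-o(|z|^2)\quad\text{as } z\to0,\ p+z\in A. \tag{2.2}$$

Let $\overline{\mathcal J}_A(p)$ consist of the limits of pairs in $\mathcal J_A(p_j)$ as $p_j\to p$ in $A$. The third fact is the theorem on sums, applied to zero functions on two closed sets.

**(T3)** [7, Theorem 3.2] Let $N,Y\subset\mathbb R^n$ be closed. Let $\Phi$ be $C^2$ around $(p_0,q_0)\in N\times Y$ and have a local minimum on $N\times Y$ there. Then for each $\sigma>0$ there are $X,Z$ with $(\nabla_p\Phi,X)\in\overline{\mathcal J}_N(p_0)$, $(\nabla_q\Phi,Z)\in\overline{\mathcal J}_Y(q_0)$, and

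$$\langle Xz,z\rangle+\langle Zw,w\rangle\le\langle\nabla^2\Phi\,(z,w),(z,w)\rangle+\sigma(|z|^2+|w|^2)\quad\text{for all } z,w.$$

All derivatives of $\Phi$ are taken at $(p_0,q_0)$.

## 3. Sectional hulls and their properties

A point $\xi\in A$ is a *local extreme point* of $A$ if

$$\xi\notin\operatorname{co}\{p\in A\mid 0<|p-\xi|\le\rho\}\quad\text{for some }\rho>0.$$

For compact $N\subset\mathbb R^n$, let $\operatorname{ext}_kN$ be the set of $\xi\in N$ that are local extreme points of $N\cap(\xi+V)$ for some $(k+1)$-dimensional subspace $V$. The *sectional hull* of $M\subset\mathbb R^n$ is

$$\operatorname{hull}_kM:=\bigcup\{N\mid N\text{ compact},\ \operatorname{ext}_kN\subset M\}. \tag{3.1}$$

It is monotone in $M$, and $\operatorname{hull}_k(-M)=-\operatorname{hull}_kM$. Subspaces of dimensions $k+1$ and $n-k$ share a line. Hence

$$\xi\notin\operatorname{ext}_kN\ \text{ if $N$ contains an $(n-k)$-dimensional disc centered at }\xi. \tag{3.2}$$

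**PROPOSITION 3.1** (Properties of sectional hulls). *For $M\subset\mathbb R^n$ the following hold.*

(a) *If $\xi\in\operatorname{hull}_kM$ and $\dim V=k+1$, then $\xi$ is a convex combination of $k+2$ points of $M\cap(\xi+V)$.*

(b) $M\subset\operatorname{hull}_0M\subset\dots\subset\operatorname{hull}_{n-1}M=\operatorname{co}M$.

(c) *If $M$ is compact, then $\operatorname{hull}_0M$ is the union of $M$ and the bounded components of $\mathbb R^n\setminus M$.*

(d) *If $M$ is compact, $k\le n-2$, and $\mathcal H^{n-k-1}(M)=0$, then $\operatorname{hull}_kM=M$.*

(e) *If $h\in C^2(\mathbb R^n)$ and $\nabla^2h$ has at least $k+1$ nonnegative eigenvalues everywhere, then $h$ has the same supremum on $\operatorname{hull}_kM$ as on $M$.*

*Proof* Let $N$ denote any compact set with $\operatorname{ext}_kN\subset M$.

(a) Let $\xi\in N$. The extreme points of the compact convex set $\operatorname{co}(N\cap(\xi+V))$ are local extreme points of $N\cap(\xi+V)$, so they lie in $M$. Apply the theorems of Minkowski and Carathéodory in $\xi+V$.

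(b) Singletons give the first inclusion, and $\operatorname{ext}_{k+1}N\subset\operatorname{ext}_kN$ gives the others. Polytopes with vertices in $M$ give $\operatorname{co}M\subset\operatorname{hull}_{n-1}M$. The reverse inclusion follows from (a).

(c) By (3.2), the closure of a bounded component is admissible in (3.1). Conversely, suppose that $N$ has a boundary point outside $M$. Take $z\notin N$ so close to it that a nearest point $p\in N$ to $z$ is also outside $M$. Then $p$ is a local extreme point of the section of $N$ by the line through $p$ and $z$, a contradiction. So $N\setminus M$ is bounded, open, and closed relative to $\mathbb R^n\setminus M$. It is therefore a union of bounded components.

(d) Let $\xi\notin M$. For a uniformly distributed $(k+1)$-dimensional subspace $V$, the probability that $\xi+V$ meets a ball of radius $s$ centered in $M$ is at most $Cs^{n-k-1}$ [13, Lemma 3.11]. Thus almost every such flat misses $M$, and (a) gives $\xi\notin\operatorname{hull}_kM$.

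(e) Let $\xi$ maximize $h_\varepsilon:=h+\varepsilon|\cdot|^2$ on $N$. The Hessian of $h_\varepsilon$ at $\xi$ is positive definite on some $V$ of dimension $k+1$. For $p\ne\xi$ in $N\cap(\xi+V)$ close to $\xi$, we have

$$\langle\nabla h_\varepsilon(\xi),p-\xi\rangle<h_\varepsilon(p)-h_\varepsilon(\xi)\le0.$$

Hence $\xi\in\operatorname{ext}_kN\subset M$. Let $\varepsilon\downarrow0$. ■

*Example 3.2* (A hull without flat holes). By (3.2), $\operatorname{hull}_kM$ contains every bounded relatively open subset of an $(n-k)$-flat whose relative boundary lies in $M$. It can contain more. In $\mathbb R^3$ consider the polygons

$$D_1=\{(s,t,0)\mid(s,t)\in([0,4]\times[0,1])\cup([0,2]\times[-1,0])\},$$

$$D_2=\{(s,0,t)\mid(s,t)\in([0,4]\times[0,1])\cup([2,4]\times[-1,0])\}.$$

Let $M$ be $D_1\cup D_2$ with the relative interiors of both polygons removed. Each interior contains an open edge of the other polygon. So $M$ consists of two arcs and contains no planar simple closed curve. Nevertheless $D_1\cup D_2\subset\operatorname{hull}_1M$ by (3.2).

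## 4. Basic subgradients outside thin sets

We first minimize along the fibers of a projection that maps $E$ to a null set.

**LEMMA 4.1** (Subgradients in a prescribed subspace). *Let $\theta$ be Lipschitz around $0$ with $0\in\widehat\partial\theta(0)$. Let $E$ be $k$-thin and $C$ compact, and suppose that $\widehat\partial\theta(x)\subset C$ for all $x\notin E$ near $0$. Then $0\in\operatorname{co}(C\cap V)$ for every $(k+1)$-dimensional subspace $V$.*

*Proof* By Carathéodory's theorem and compactness of $C$, the conclusion passes to limits in $V$. So we may assume that $P_V(E)$ is null in $V$.

Take $h$ from (T1). Choose a small $\rho>0$ such that $0$ is the only minimizer of $\theta-h$ on $\{v+w\mid v\in V,\ w\in V^\perp,\ |v|,|w|\le\rho\}$. The function

$$\omega(v):=\min\{(\theta-h)(v+w)\mid w\in V^\perp,\ |w|\le\rho\},\qquad v\in V,\ |v|\le\rho,$$

is Lipschitz and is minimal at $0$. Any minimizers $w(v)$ tend to $0$ as $v\to0$.

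Let $v\notin P_V(E)$ be a point of differentiability of $\omega$ close to $0$, and put $x=v+w(v)$. Then $x\notin E$. For $x'$ near $x$ we have $\theta(x')\ge\omega(P_Vx')+h(x')$, with equality at $x$. Thus

$$\nabla\omega(v)+\nabla h(x)\in\widehat\partial\theta(x)\subset C.$$

As $v\to0$, all limits of these gradients $\nabla\omega(v)$ lie in $C\cap V$. Now apply (T2). ■

The lemma controls the extreme points of the convex hull of a section. To reach local extreme points, we truncate the subgradients by a Pasch–Hausdorff envelope (cf. [17, Example 9.11]).

**THEOREM 4.2** (Hull estimate for the basic subdifferential). *Let $\psi$ be Lipschitz around $\bar x\in\mathbb R^n$, and let $E$ be $k$-thin. Then*

$$\operatorname{ext}_k\partial\psi(\bar x)\subset\partial_E\psi(\bar x),\qquad\text{and hence}\qquad\partial\psi(\bar x)\subset\operatorname{hull}_k\partial_E\psi(\bar x).$$

*Proof* Put $N=\partial\psi(\bar x)$ and $M=\partial_E\psi(\bar x)$. Let $\xi\in N\setminus M$, $0<\rho<\operatorname{dist}(\xi,M)$, and $\dim V=k+1$. It suffices to show that

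$$0\in\operatorname{co}\{p\in V\mid|p|=\rho,\ \xi+p\in N\}. \tag{4.1}$$

Take $\varepsilon>0$ with $\rho+2\varepsilon<\operatorname{dist}(\xi,M)$. Since the subgradients are locally bounded, $\bar x$ has an open neighborhood $\Omega$ on which $\psi$ is Lipschitz and

$$\widehat\partial\psi(x)\subset N+\varepsilon\mathbb B\ \ (x\in\Omega),\qquad\widehat\partial\psi(x)\subset M+\varepsilon\mathbb B\ \ (x\in\Omega\setminus E). \tag{4.2}$$

Choose $x_0\in\Omega$ and $\xi_0\in\widehat\partial\psi(x_0)$ with $|\xi_0-\xi|\le\varepsilon$. Put $\chi(z)=\psi(x_0+z)-\psi(x_0)-\langle\xi_0,z\rangle$. Choose $\delta>0$ such that $x_0+\delta\mathbb B\subset\Omega$ and $\chi(z)\ge-\rho|z|/2$ on $\delta\mathbb B$. Define the Lipschitz function

$$\theta(x):=\min_{|z|\le\delta}\{\chi(z)+\rho|x-z|\}.$$

A minimizer $z$ satisfies $\rho|z|/2-\rho|x|\le\theta(x)\le\rho|x|$, so $|z|\le4|x|$. Therefore $\theta(0)=0$ and $\theta(x)\ge\chi(z)\ge-o(|x|)$, that is, $0\in\widehat\partial\theta(0)$.

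Let $|x|<\delta/4$ and $x_0+x\notin E$. Take $p\in\widehat\partial\theta(x)$ and a minimizer $z$, so that $|z|<\delta$. For small $e$,

$$\theta(x+e)-\theta(x)\le\chi(z+e)-\chi(z),\qquad\theta(x+e)-\theta(x)\le\rho|x-z+e|-\rho|x-z|.$$

The first inequality gives $\xi_0+p\in\widehat\partial\psi(x_0+z)$. The second gives $|p|\le\rho$, with equality if $z\ne x$. Consequently $\operatorname{dist}(\xi_0+p,M)>\varepsilon$, and (4.2) forces $x_0+z\in E$. Thus $z\ne x$, and

$$p\in C:=\{p'\mid|p'|=\rho,\ \xi_0+p'\in N+\varepsilon\mathbb B\}.$$

Lemma 4.1, with the $k$-thin set $E-x_0$, shows that $0$ is a convex combination of points of $C\cap V$, and $k+2$ points suffice. Letting $\varepsilon\downarrow0$ along a suitable sequence gives (4.1). ■

**COROLLARY 4.3** (Difference rule with an exceptional set). *Let $\varphi_1$ and $\varphi$ be Lipschitz around $\bar x$. Suppose that $\widehat\partial\varphi(x)\ne\emptyset$ for all $x$ near $\bar x$ outside a $k$-thin set $E$. Then*

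$$\partial(\varphi_1-\varphi)(\bar x)\subset\partial\varphi_1(\bar x)-\operatorname{hull}_k\partial\varphi(\bar x).$$

*The hull can be omitted if $k\le n-2$ and $\mathcal H^{n-k-1}(\partial\varphi(\bar x))=0$, or if $k=0$ and $\mathbb R^n\setminus\partial\varphi(\bar x)$ has no bounded component.*

*Proof* By (2.1), $\partial_E(-\varphi)(\bar x)\subset-\partial\varphi(\bar x)$. Apply Theorem 4.2 to $-\varphi$, then the sum rule [17, Corollary 10.9] and Proposition 3.1(c),(d). ■

For $k=n-1$ the hypothesis always holds, and we recover (1.2).

**COROLLARY 4.4** (Removable sets for nonconvex Hamiltonians). *For $h\in C^2(\mathbb R^n)$ the following are equivalent.*

(i) *$\nabla^2h$ has at least $k+1$ nonnegative eigenvalues at every point.*

(ii) *For every affine $\ell$, every locally Lipschitz $\psi$ on an open set $\Omega$, and every $k$-thin $E$: if $h\le\ell$ on $\widehat\partial\psi(x)$ for all $x\in\Omega\setminus E$, then the same holds for all $x\in\Omega$.*

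*Proof* Theorem 4.2 and Proposition 3.1(e), applied to $h-\ell$, show that (i) implies (ii).

If (i) fails at $\xi$, then $\nabla^2h(\xi)$ is negative definite on a subspace $W$ of dimension $n-k$. Take $\psi(x)=\langle\xi,x\rangle+\rho|P_Wx|$ with small $\rho>0$, and $E=W^\perp$. Let $\ell$ be the linearization of $h$ at $\xi$ minus a sufficiently small positive constant. Then $h\le\ell$ at all gradients of $\psi$ outside $E$, while $\xi\in\widehat\partial\psi(0)$ and $h(\xi)>\ell(\xi)$. ■

The inequality in (ii) says that $u=-\psi$ is a viscosity subsolution of $(h-\ell)(-\nabla u)=0$. The case $k=n-1$ is the classical one of convex Hamiltonians and null sets.

*Remark 4.5* (Convex subdifferentials). For convex $N$, the set $\operatorname{ext}_kN$ is the union of the faces of dimension at most $n-k-1$. If $\partial\psi(\bar x)$ is convex, Theorem 4.2 therefore places all these faces in $\partial_E\psi(\bar x)$. For semiconvex $\psi$, this is a statement of the kind obtained in [1,2].

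## 5. Exactness of the hull estimate

**THEOREM 5.1** (Every point of the hull occurs). *Let $M\subset\mathbb R^n$ be compact and $\xi\in\mathbb R^n$. The following are equivalent.*

(i) $\xi\in\operatorname{hull}_kM$.

(ii) *There are a function $\psi$, Lipschitz around $0$, and a $k$-thin set $E$ with $\partial_E\psi(0)\subset M$ and $\xi\in\partial\psi(0)$.*

(iii) *There are a Lipschitz function $\psi:\mathbb R^n\to\mathbb R$ with $\nabla\psi(0)=\xi$ and a countable union $E$ of $k$-flats with the following property. If $x\notin E$ and $\widehat\partial\psi(x)\ne\emptyset$, then $\psi$ is differentiable at $x$ and $\operatorname{dist}(\nabla\psi(x),M)\le2|x|$.*

The proof splits a gradient repeatedly into a sphere of new gradients. This follows the pattern of convex integration [16] and of the game construction of Deville and Matheron [9]. The difficulty is that all points outside countably many $k$-flats must be controlled, not just almost all points.

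We first convert the condition on sections into a supply of spheres. The underlying duality between conditions on Hessian eigenvalues is familiar from Harvey and Lawson [12] and Blanc and Rossi [5]. Słodkowski's local maximum sets [18] are a complex analogue of the sets in (3.1).

**LEMMA 5.2** (Second-order test). *Let $A$ be closed and $(a,X)\in\overline{\mathcal J}_A(p)$ with $a\ne0$. Suppose that $X$ is negative definite on a $d$-dimensional subspace $T\subset a^\perp$, where $d=0$ is allowed. Then there are points of $A$ arbitrarily close to $p$ that are isolated in a section of $A$ by a $d$-flat and are local extreme points of a section by a $(d+1)$-flat.*

*Proof* Take $(a',X')\in\mathcal J_A(p')$ with $(p',a',X')$ close to $(p,a,X)$. Then $a'\neq 0$, the projection $T'$ of $T$ onto $(a')^\perp$ has dimension $d$, and $X'$ is negative definite on $T'$. Both conclusions at $p'$ follow once we show that $\langle a',z\rangle>0$ for all small nonzero $z\in T'+\mathbb Ra'$ with $p'+z\in A$.

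Otherwise there are such $z_j\to0$ with $\langle a',z_j\rangle\le0$ and $z_j/|z_j|\to e$. By (2.2), $\langle a',z_j\rangle=O(|z_j|^2)$, so $e$ is a unit vector in $T'$. By (2.2) again, $\langle X'e,e\rangle\ge0$, a contradiction. ■

A *flat sphere* with center $q$ and radius $\rho>0$ is a set $q+\{w\in W\mid|w|=\rho\}$, where $W$ is a subspace of dimension $n-k$.

**LEMMA 5.3** (An invariant set for splitting). *Let $N$ and $M$ be nonempty compact sets with $\operatorname{ext}_kN\subset M$, and let $0<\varepsilon\le1$. There are $\delta>0$ and a compact set $K$, with $N\subset K\subset\operatorname{co}N+\mathbb B$, such that every $q\in K$ with $\operatorname{dist}(q,M)\ge\varepsilon$ is the center of a flat sphere $\Sigma$ of radius at least $\delta$ satisfying $\Sigma+\delta\mathbb B\subset K$.*

*Proof* Put $r(p)=\tau(1+|p|^2)$, with $\tau>0$ so small that $r<\varepsilon$ and $|\nabla r|<1$ on $N$. Let $O_0$ be the union of the open balls with centers $p\in N$ and radii $r(p)$. Let $K_0$ be the union of the corresponding closed balls, which is compact.

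Let $O_{j+1}$ be the set of centers of flat spheres contained in $O_j$. The sets $O_j$ are open, increasing, and contained in $\operatorname{co}N+\mathbb B$. Put $Y=\mathbb R^n\setminus\bigcup_jO_j$. Since spheres are compact,

$$\text{every flat sphere centered in $Y$ meets $Y$.} \tag{5.1}$$

We claim that the compact set $C=\{q\in K_0\mid\operatorname{dist}(q,M)\ge\varepsilon\}$ misses $Y$. Suppose that $q_0\in C\cap Y$. The function $\Phi(p,q)=|q-p|-r(p)$ is nonnegative on $N\times Y$ and vanishes at $(p_0,q_0)$ for some $p_0\in N$. Since $r(p_0)<\varepsilon$, we have $p_0\notin M$. The function $\Phi$ is smooth around $(p_0,q_0)$, with

$$\nabla_q\Phi=v:=\frac{q_0-p_0}{|q_0-p_0|},\qquad\nabla_p\Phi=a:=-v-\nabla r(p_0)\ne0.$$

Take $X,Z$ from (T3) with $\sigma=\tau/2$.

No point near $p_0$ belongs to $\operatorname{ext}_kN$. By Lemma 5.2, $X$ is not negative definite on any $k$-dimensional subspace of $a^\perp$. For $k=0$ this is already a contradiction. For $k\ge1$, the form $X$ has at most $k-1$ negative eigenvalues on $a^\perp$. It is thus positive semidefinite on a subspace $T\subset a^\perp$ of dimension $n-k$.

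For $z\in T$ put $w=z-\langle z,v\rangle v\in v^\perp$. As $w-z$ is parallel to $v$, the Hessian form of $|q-p|$ vanishes at $(z,w)$. Since $|w|\le|z|$, (T3) gives

$$\langle Zw,w\rangle\le\langle Xz,z\rangle+\langle Zw,w\rangle\le-2\tau|z|^2+\tau|z|^2=-\tau|z|^2.$$

So $z\mapsto w$ is injective, and $Z$ is negative definite on an $(n-k)$-dimensional subspace of $v^\perp$. By Lemma 5.2, a section of $Y$ by some $(n-k)$-flat has an isolated point. This contradicts (5.1) and proves the claim.

Hence $C\subset O_l$ for some $l\ge1$. Put $C_l=C$ and proceed downwards. Suppose that $C_j\subset O_j$ is compact, with $j\ge1$. For each $q\in C_j$, choose a flat sphere $\Sigma_q$ centered at $q$ and a number $\delta_q>0$, not exceeding its radius, with $\Sigma_q+2\delta_q\mathbb B\subset O_{j-1}$. Cover $C_j$ by finitely many balls $q+\delta_q\mathbb B$, and let $C_{j-1}$ be the union of the corresponding sets $\Sigma_q+2\delta_q\mathbb B$. Every point of $C_j$ is then the center of a translate of some $\Sigma_q$ whose $\delta_q$-neighborhood lies in $C_{j-1}$.

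Since $C_0\subset O_0\subset K_0$, the set $K=K_0\cup C_1\cup\dots\cup C_l$ has the required property, with $\delta$ any positive lower bound for the finitely many $\delta_q$ used. ■

*Proof of Theorem 5.1* Clearly (iii) implies (ii), and (ii) implies (i) by Theorem 4.2. Assume (i). If $\xi\in M$, a linear function satisfies (iii), so let $\xi\notin M$. Fix a compact $N\ni\xi$ with $\operatorname{ext}_kN\subset M$, and let $L$ be the largest norm of a point of $\operatorname{co}N+\mathbb B$.

*Step 1: dents.* For a point $z$, a subspace $W$ of dimension $n-k$, and $\rho,\gamma,t>0$, define the *dent*

$$b(x)=\min\{0,\ \rho|P_W(x-z)|+\gamma|x-z|-t\}.$$

Its *depth* is $t$ and its *axis* is the $k$-flat $A=z+W^\perp$. Its *base* $Q=\{b<0\}$ is an open convex neighborhood of $z$ contained in $z+(t/\gamma)\mathbb B$. On $Q\setminus A$ the dent is $C^1$, and $\nabla b$ lies within $\gamma$ of the sphere of radius $\rho$ in $W$.

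*Step 2: a tree of functions.* We construct a countable tree. Each node $\nu$ carries a function $\theta_\nu$ and an open set $\Omega_\nu$ on which $\theta_\nu$ is $C^1$. At the root these are $\langle\xi,\cdot\rangle$ and $\mathbb R^n\setminus\{0\}$.

At every other node, $\theta_\nu$ is the parent's function plus a dent with base $Q_\nu$, axis $A_\nu$ and depth $t_\nu$. Such a node also carries a triple $(\varepsilon,K,\delta)$ from Lemma 5.3, and we require

$$\nabla\theta_\nu(Q_\nu\setminus A_\nu)\subset K,\qquad\Omega_\nu=\{x\in Q_\nu\setminus A_\nu\mid\operatorname{dist}(\nabla\theta_\nu(x),M)>\varepsilon\}. \tag{5.2}$$

To define the children of $\nu$, let $z\in\Omega_\nu$. If $\nu$ is the root, take a triple with $\varepsilon=\min\{1,|z|,\operatorname{dist}(\xi,M)\}$. Otherwise keep the triple of $\nu$. Lemma 5.3, applied at $q=\nabla\theta_\nu(z)$, supplies $W$ and $\rho\ge\delta$. Put $\gamma=\delta/4$. For all sufficiently small $t$, the resulting dent at $z$ satisfies

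$$\begin{gathered}Q\subset z+\sqrt t\,\mathbb B,\qquad z+2\sqrt t\,\mathbb B\subset\Omega_\nu,\\|\nabla\theta_\nu(x)-\nabla\theta_\nu(x')|\le\gamma\quad\text{for }x,x'\in z+2\sqrt t\,\mathbb B,\end{gathered} \tag{5.3}$$

and also $t\le t_\nu/2$ if $\nu$ is not the root.

Using an exhaustion of $\Omega_\nu$ by compact sets, select countably many such dents whose bases form a locally finite cover of $\Omega_\nu$. Each defines a child. On $Q\setminus A$, the gradient of $\theta_\nu+b$ lies within $2\gamma\le\delta$ of the flat sphere chosen at $q$. It therefore lies in $K$, as (5.2) requires.

*Step 3: the limit function.* Each $\theta_\nu$ other than the root function is Lipschitz, agrees with its parent's function outside $Q_\nu$, and has gradient in $K$ almost everywhere on $Q_\nu$. By induction, all $\theta_\nu$ are $L$-Lipschitz.

Let $\psi_\nu$ be the infimum of the functions at $\nu$ and its descendants. Let $\psi$ be this infimum at the root. Along every branch the bases are nested and the depths are at least halved at each step. So, for a child $\nu'$ of $\nu$,

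$$\theta_\nu-2t_{\nu'}\le\psi_{\nu'}<\theta_\nu\ \text{ on }Q_{\nu'},\qquad\psi_{\nu'}=\theta_\nu\ \text{ outside }Q_{\nu'}. \tag{5.4}$$

For a child of the root, (5.3) gives $2\sqrt t<|z|$. Hence $|z|\le2|x|$ and $t\le|x|^2$ on its base. It follows that

$$\langle\xi,x\rangle-2|x|^2\le\psi(x)\le\langle\xi,x\rangle.$$

Thus $\psi$ is finite and $L$-Lipschitz, and $\nabla\psi(0)=\xi$. Let $E$ be the union of all the axes and one $k$-flat through $0$.

*Step 4: subgradients outside $E$.* Let $x\notin E$ and $p\in\widehat\partial\psi(x)$. Starting at the root $\nu_0$, we choose nodes with $\psi_{\nu_j}(x)=\psi(x)$. If $x\in\Omega_{\nu_j}$, then $x$ lies in the bases of finitely many children, and of at least one. By (5.4), one of these children, $\nu_{j+1}$, satisfies $\psi_{\nu_{j+1}}(x)=\psi(x)$. If $x\notin\Omega_{\nu_j}$, we stop. The nodes $\nu_1,\nu_2,\dots$ share one triple $(\varepsilon,K,\delta)$.

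Suppose that the process never stops. Put $q_j=\nabla\theta_{\nu_j}(x)$ and $s_j=(t_{\nu_{j+1}})^{1/2}$, so that $s_j\to0$. From $\psi\le\theta_{\nu_j}$, (5.4) and (5.3) we get, for every unit vector $e$,

$$\psi(x+s_je)-\psi(x)\le\theta_{\nu_j}(x+s_je)-\theta_{\nu_j}(x)+2s_j^2\le s_j(\langle q_j,e\rangle+\gamma+2s_j).$$

The left side is at least $s_j\langle p,e\rangle-o(s_j)$, uniformly in $e$. Hence $\limsup_j|p-q_j|\le\gamma$. But $q_{j+1}-q_j$ is the gradient of a dent at a point of its base off the axis, so $|q_{j+1}-q_j|\ge\delta-\gamma=3\gamma$. This is a contradiction.

The process therefore stops at a node $\nu$ with $x\in Q_\nu\setminus A_\nu$ and $x\notin\Omega_\nu$. Then $\psi\le\theta_\nu$ with equality at $x$, and $\theta_\nu$ is $C^1$ near $x$. Together with $p\in\widehat\partial\psi(x)$, this shows that $\psi$ is differentiable at $x$ with gradient $p=\nabla\theta_\nu(x)$. Finally, (5.2) and the choice of $\varepsilon$ at $\nu_1$ give $\operatorname{dist}(p,M)\le\varepsilon\le2|x|$. ■

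*Remark 5.4* (Countable exceptional sets). Let $M$ be any Jordan curve in the plane. By Theorem 5.1, each point inside $M$ is a basic subgradient of a Lipschitz function with $\partial_E\psi(0)\subset M$ and $E$ countable. By Remark 4.5, this is impossible for semiconvex $\psi$ unless the curve is convex. If $M$ is instead a simple arc, then $\partial_E\psi(0)\subset M$ forces $\partial\psi(0)\subset M$ for every Lipschitz $\psi$ and every $E$ of zero length.

## 6. Lipschitzian bilevel programs with thin exceptional sets

Let $(\bar x,\bar y)$ be a local solution of (1.1), with all data locally Lipschitz. We impose the hypotheses of [8, Theorem 5.1(ii)].

**(H1)** *Partial calmness.* For some $\lambda>0$, the point $(\bar x,\bar y)$ locally minimizes $F+\lambda(f-\varphi)$ subject to $g_i\le0$ and $G_j\le0$.

**(H2)** *Inner semicompactness.* The sets $\Psi(x)$ are nonempty near $\bar x$, and every sequence $x_l\to\bar x$ admits points $y_l\in\Psi(x_l)$ with a convergent subsequence.

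**(H3)** *Regularity at both levels.* For each $y\in\Psi(\bar x)$, whenever one vector is chosen from $\partial g_i(\bar x,y)$ for each active $i$, their $y$-components are positively linearly independent. Likewise, vectors chosen from the sets $\partial G_j(\bar x)$, one for each active $j$, are positively linearly independent.

Let $U$ be the set of all $u\in\mathbb R^n$ for which there are $y\in\Psi(\bar x)$ and $\lambda_i\ge0$ with

$$(u,0)\in\partial f(\bar x,y)+\sum_{i\in I}\lambda_i\partial g_i(\bar x,y),\qquad\lambda_ig_i(\bar x,y)=0. \tag{6.1}$$

Under (H1)–(H3), the proof of [8, Theorem 5.1] establishes the following; see (5.8) and (5.10) there. The function $\varphi$ is Lipschitz around $\bar x$, and $\partial\varphi(\bar x)\subset U$. Moreover, some $u\in-\partial(-\varphi)(\bar x)$ satisfies

$$\begin{gathered}(\lambda u,0)\in\partial F(\bar x,\bar y)+\lambda\partial f(\bar x,\bar y)+\sum_{i\in I}\mu_i\partial g_i(\bar x,\bar y)+\Big(\sum_{j\in J}\alpha_j\partial G_j(\bar x),0\Big),\\\lambda>0,\quad\mu_i,\alpha_j\ge0,\quad\mu_ig_i(\bar x,\bar y)=0,\quad\alpha_jG_j(\bar x)=0.\end{gathered} \tag{6.2}$$

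The optimality condition of [8] is (6.2) with $u\in\operatorname{co}U$.

**THEOREM 6.1** (Necessary conditions with $k+2$ terms). *Assume* (H1)–(H3). *Let $E$ be $k$-thin, and suppose that one of the following holds.*

(i) *$\widehat\partial\varphi(x)\ne\emptyset$ for all $x\notin E$ near $\bar x$.*

(ii) *The functions $f$ and $g_i$ are $C^1$, the map $\Psi$ is uniformly bounded around $\bar x$, and for each $x\notin E$ near $\bar x$, either $\widehat\partial\varphi(x)\ne\emptyset$ or $\Psi(x)$ is a singleton.*

*Then* (6.2) *holds with some $u\in\operatorname{hull}_kU$. In particular, for every $(k+1)$-dimensional subspace $V\subset\mathbb R^n$ there is a representation*

$$u=\sum_{s=1}^{k+2}\eta_su_s,\qquad\eta_s\ge0,\quad\sum_{s=1}^{k+2}\eta_s=1,\quad u_s\in U\cap(u+V). \tag{6.3}$$

*Moreover $u\in U$, so that one term suffices, if $k\le n-2$ and $\mathcal H^{n-k-1}(U)=0$, or if $k=0$ and $\mathbb R^n\setminus U$ has no bounded component.*

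*Proof* Put $M=-\partial_E(-\varphi)(\bar x)$. We first show that $M\subset U$. In case (i), (2.1) gives $M\subset\partial\varphi(\bar x)\subset U$.

In case (ii), let $p_l\in-\widehat\partial(-\varphi)(x_l)$, where $x_l\notin E$, $x_l\to\bar x$ and $p_l\to p$. If $\widehat\partial\varphi(x_l)\ne\emptyset$ infinitely often, then $p\in U$ as before. So assume that $\Psi(x_l)=\{y_l\}$.

Near $\bar x$, the map $\Psi$ is bounded, and its graph is closed because $\varphi$ is continuous. Hence $\Psi$ is inner semicontinuous at $(x_l,y_l)$, and along a subsequence $y_l\to y\in\Psi(\bar x)$. Lower-level regularity at $(\bar x,y)$ persists at $(x_l,y_l)$ for large $l$. Under these conditions, [8, (3.27)] gives

$$\partial\varphi(x_l)\subset\Big\{\nabla_xf(x_l,y_l)+\sum_i\lambda_i\nabla_xg_i(x_l,y_l)\ \Big|\ (\lambda_i)\in\Lambda(x_l,y_l)\Big\},$$

where $\Lambda$ denotes the set of lower-level Karush–Kuhn–Tucker multipliers. The right side is convex, so it contains $p_l$ by (1.2). The corresponding multipliers are bounded, since otherwise a normalized limit would violate (H3). Passing to the limit gives $p\in U$.

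Now take $u\in-\partial(-\varphi)(\bar x)$ satisfying (6.2). Theorem 4.2 gives $u\in\operatorname{hull}_kM\subset\operatorname{hull}_kU$, and Proposition 3.1(a) gives (6.3). If $k\le n-2$ and $\mathcal H^{n-k-1}(U)=0$, then $u\in M$ by Proposition 3.1(d). If $k=0$ and $u\notin U$, then Proposition 3.1(c) places $u$ in a bounded component of $\mathbb R^n\setminus M$, and hence in a bounded component of $\mathbb R^n\setminus U$. ■

For instance, if $E$ is countable, then two lower-level solutions suffice for any number of upper-level variables.

*Example 6.2* (The new conditions are strictly stronger). Let $n=2$ and $m=1$. Put $a(x)=-x_2^2/|x|$ with $a(0)=0$, and take

$$F(x,y)=x_1,\qquad f(x,y)=y\,a(x),\qquad 0\le y\le1.$$

Then $\varphi=a$ is Lipschitz and is smooth away from $0$, while $\widehat\partial\varphi(0)=\emptyset$. So (i) holds at $\bar x=0$ with $k=0$ and $E=\{0\}$. Since $\Psi(x_1,0)=[0,1]$, the feasible point $(\bar x,\bar y)=(0,0)$ is not locally optimal. Differentiation gives

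$$\partial a(0)=\{(s^2c,\,-s(1+c^2))\mid s^2+c^2=1\}.$$

For $y\in[0,1]$ we have $\partial f(0,y)=y\,\partial a(0)\times\{0\}$, so $U=[0,1]\cdot\partial a(0)$. System (6.2) reduces to $\lambda u=(1,0)$.

Averaging over $\pm s$ with $0<c<1$ shows that $\operatorname{co}U$ contains a positive multiple of $(1,0)$. So this nonoptimal point satisfies the system of [8]. On the other hand, $U$ meets $V=\mathbb R\times\{0\}$ only at the origin, so the point violates (6.2)–(6.3).

*Example 6.3* (The count is attained for $k=0$ and $k=n-1$). Let $C\subset\mathbb R^n$ be either the ball $\{|y|^2\le1\}$ or a regular simplex inscribed in it, described by its facet inequalities. Take

$$f(x,y)=\langle x,y\rangle-|y|^2,\qquad y\in C,\qquad F=-f.$$

Then $\varphi(x)=-1+\min_{y\in C}\langle x,y\rangle$. At $\bar x=0$, both $\Psi(0)$ and $U$ equal the set of extreme points of $C$. For each such point $\bar y$, the pair $(0,\bar y)$ minimizes $F+(f-\varphi)=-\varphi$. It is therefore optimal, and (H1)–(H3) hold.

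The $y$-component of (6.2) makes $(\lambda-1)\bar y$ an outer normal to $C$ at $\bar y$, so $\lambda\ge1$. The $x$-component gives $u=(1-1/\lambda)\bar y\in\operatorname{int}C$. For the ball, (i) holds with $k=0$, and two terms are necessary. For the simplex, (i) holds with $k=n-1$, and $n+1$ terms are necessary. In particular, $k+2$ cannot be replaced by a smaller bound depending on $k$ alone.

*Remark 6.4* (Scope of the sharpness statements). Theorem 5.1 shows that the hull is exact as a function of a compact set containing $\partial_E\psi(\bar x)$. Corollary 4.3 and Theorem 6.1 have more information available, since the set used there also contains all of $\partial\varphi(\bar x)$. We do not claim that the hull remains the smallest possible under this extra information. Nor do we determine the least number of terms for fixed $n$ and $1\le k\le n-2$. Bounds of a similar form, for compact sets with convex projections, are given by Bárány and Karasev [3].

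## References

[1] Albano, P. and Cannarsa, P., 1999, Structural properties of singularities of semiconcave functions. *Annali della Scuola Normale Superiore di Pisa*, **28**, 719–740.

[2] Ambrosio, L., Cannarsa, P. and Soner, H.M., 1993, On the propagation of singularities of semi-convex functions. *Annali della Scuola Normale Superiore di Pisa*, **20**, 597–616.

[3] Bárány, I. and Karasev, R., 2012, Notes about the Carathéodory number. *Discrete and Computational Geometry*, **48**, 783–792.

[4] Bardi, M. and Capuzzo-Dolcetta, I., 1997, *Optimal Control and Viscosity Solutions of Hamilton–Jacobi–Bellman Equations* (Boston: Birkhäuser).

[5] Blanc, P. and Rossi, J.D., 2019, Games for eigenvalues of the Hessian and concave/convex envelopes. *Journal de Mathématiques Pures et Appliquées*, **127**, 192–215.

[6] Clarke, F.H., 1983, *Optimization and Nonsmooth Analysis* (New York: Wiley).

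[7] Crandall, M.G., Ishii, H. and Lions, P.-L., 1992, User's guide to viscosity solutions of second order partial differential equations. *Bulletin of the American Mathematical Society*, **27**, 1–67.

[8] Dempe, S., Dutta, J. and Mordukhovich, B.S., 2007, New necessary optimality conditions in optimistic bilevel programming. *Optimization*, **56**, 577–604.

[9] Deville, R. and Matheron, É., 2007, Infinite games, Banach space geometry and the eikonal equation. *Proceedings of the London Mathematical Society*, **95**, 49–68.

[10] Guo, L., Ye, J.J. and Zhang, J., 2023, Sensitivity analysis of the maximal value function with applications in nonconvex minimax programs. arXiv:2303.01474.

[11] Hai, L.P., Lara, F. and Mordukhovich, B.S., 2024, Regular subgradients of marginal functions with applications to calculus and bilevel programming. arXiv:2405.20737.

[12] Harvey, F.R. and Lawson, H.B., 2009, Dirichlet duality and the nonlinear Dirichlet problem. *Communications on Pure and Applied Mathematics*, **62**, 396–443.

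[13] Mattila, P., 1995, *Geometry of Sets and Measures in Euclidean Spaces* (Cambridge: Cambridge University Press).

[14] Mordukhovich, B.S., Nam, N.M. and Phan, H.M., 2012, Variational analysis of marginal functions with applications to bilevel programming. *Journal of Optimization Theory and Applications*, **152**, 557–586.

[15] Mordukhovich, B.S., Nam, N.M. and Yen, N.D., 2006, Fréchet subdifferential calculus and optimality conditions in nondifferentiable programming. *Optimization*, **55**, 685–708.

[16] Müller, S. and Šverák, V., 2003, Convex integration for Lipschitz mappings and counterexamples to regularity. *Annals of Mathematics*, **157**, 715–742.

[17] Rockafellar, R.T. and Wets, R.J.-B., 1998, *Variational Analysis* (Berlin: Springer).

[18] Słodkowski, Z., 1986, Local maximum property and $q$-plurisubharmonic functions in uniform algebras. *Journal of Mathematical Analysis and Applications*, **115**, 105–130.

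[19] Ye, J.J. and Zhu, D.L., 1995, Optimality conditions for bilevel programming problems. *Optimization*, **33**, 9–27.
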